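# The complexity of low-energy states of sparse random Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dalzell, Berta, Brandão and Tropp showed that a normalized sum of $m$ random Pauli strings on $n$ qubits has efficiently preparable low-energy states when $m$ is a large enough polynomial. They proved that $\tilde\Omega(\sqrt m)$ gates are necessary and conjectured $\Omega(m)$.

This paper determines the complexity, with high probability, for $m=n^{\Theta(1)}$ and a fixed target energy $-E\in(-2,0)$. With ancillas and arbitrary connectivity, the optimal number of two-qubit gates is $\Theta(mn/\log(mn))$. Superpositions of simple states can be far more costly. If $2\cos\frac{\pi}{r+1}<E<2\cos\frac{\pi}{r+2}$, every pure state of energy at most $-E$ has extent $\Omega\big((m/(K\log m))^r\big)$ over any fixed set of $2^{Kn}$ states. For $1\le K\le m$, this bound is optimal up to the logarithms. In particular, states of energy $-2+o(1)$ have superpolynomial stabilizer extent when $m\ge n^{1+\Omega(1)}$. For the other model of Chen et al., a sum of $m$ uniformly random signed permutations, the same exponent governs circuits: without an oracle, the optimal size is $\Theta(m^rn/\log(mn))$.

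## I. Introduction

How much of a Hamiltonian must be written into one of its low-energy states? For a local spin Hamiltonian, a product state already reaches a constant fraction of the ground energy. When the terms are highly noncommuting, one expects a good state to encode a constant fraction of them.

The ensembles of Chen, Dalzell, Berta, Brandão and Tropp [1] are a natural place to test this expectation. Their spectrum is close to a semicircle on $[-2,2]$, so phase estimation on the maximally mixed state finds low energies quickly. For a sum of $m$ random Pauli strings, Ref. [1] proves that $\tilde\Omega(\sqrt m)$ gates are necessary and conjectures $\Omega(m)$. It also gives a classical witness with $m^{O(1/\sqrt\epsilon)}$ terms for relative accuracy $\epsilon$. For sums of signed permutations, its algorithm assumes a block encoding. These results lead to the following question.

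> *What is the least cost of a state of given energy in a sparse random Hamiltonian?*

We answer this question for fixed energies and polynomially many terms. The conjecture of [1] holds with an extra factor $n/\log n$, and a matching circuit exists. An exponent of order $1/\sqrt\epsilon$ is unavoidable for expansions in any fixed basis. For signed permutations, it is unavoidable even for general quantum circuits.

Section II states the results and Section III outlines the arguments. Section IV presents the two probabilistic tools, and Section V discusses limitations. The appendices contain complete proofs.

### A. Related results

- **Counting bounds.** The lower bound in [1] combines a tail bound for a fixed state with a net of circuits. Anschuetz, Chen, Kiani and King [2] use this strategy for the SYK model, and Refs. [3, 4] prove preparation lower bounds for quantum spin glasses. We know of no earlier improvement on the $\sqrt m$ dependence for the Pauli string ensemble.

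- **Classical algorithms.** Ding, King and Schuster [5] compute many thermal and dynamical quantities of this ensemble classically when $m=\Omega(n^3)$. Their algorithm does not represent a state. The quantum baseline they quote is qubitization, at $\tilde O(nm^{3/2})$ gates per unit time.

- **Superpositions of simple states.** Stabilizer extent controls the cost of a standard class of simulators [6]. Energy bounds for superpositions of Gaussian states are known in SYK models; see [7, Appendix B]. In the present ensemble, a computational basis state has constant overlap with the low-energy subspace at any fixed accuracy. Thus an overlap bound cannot show that the extent is large.

## II. Main Results

Let $N=2^n$. The two ensembles of [1] are
$$
H_{PS}=\frac1{\sqrt m}\sum_{j=1}^m\sigma_j,\qquad H_{SP}=\frac1{\sqrt{2m}}\sum_{j=1}^m(Q_j+Q_j^\dagger).
$$
The $\sigma_j$ are independent and uniform in $\pm\{I,\sigma^x,\sigma^y,\sigma^z\}^{\otimes n}$. The $Q_j$ are independent uniform $N\times N$ permutation matrices whose nonzero entries are multiplied by independent uniform phases $(\pm1\pm i)/\sqrt2$.

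**Throughout, $\alpha\ge1$ is fixed, $n^{1/\alpha}\le m\le n^\alpha$, and $n\to\infty$.** "With high probability" means with probability $1-o(1)$. We state energies in absolute terms. The ground energy of $H_{PS}$ tends to $-2$ when $m\gg n^3$ [1], a condition since weakened in [8].

Let $G(H,E)$ be the least number of two-qubit gates that prepare a state $\rho$ with $\operatorname{Tr}[\rho H]\le-E$ from the all-zero state. The gates are arbitrary and may act on any pair of qubits. Any number of ancillas may be used and discarded. The circuit may depend on $H$ in any way, but it has no oracle.

**Theorem II.1 (Optimal circuit size for Pauli strings).** *Fix $0<E<2$. With high probability,*
$$
cE^2\,\frac{mn}{\log(mn)}\le G(H_{PS},E)\le C_E\,\frac{mn}{\log(mn)}.
$$
*Here $c>0$ is absolute, $C_E$ depends only on $E$, and $C_E=O(E^2)$ for $E\le1$.*

The proof is in Appendix D. The instance takes $\Theta(mn)$ bits to specify, and a gate carries $\Theta(\log(mn))$ useful bits. Up to a constant, a low-energy state is therefore as expensive to describe as the Hamiltonian.

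We next consider superpositions. A *dictionary* $\mathcal D$ is a finite set of unit vectors in $\mathbb C^N$, chosen independently of the Hamiltonian. The *extent* of a vector is
$$
\operatorname{ext}_{\mathcal D}(\psi)=\inf\Big\{\Big(\sum_u|c_u|\Big)^2:\ \psi=\sum_{u\in\mathcal D}c_uu\Big\}.
$$
The relevant energy thresholds are
$$
E_r=2\cos\frac{\pi}{r+2},\qquad E_0=0,\quad E_1=1,\quad E_2=\sqrt2,\quad E_3=\tfrac{1+\sqrt5}2,\ \dots
$$

**Theorem II.2 (Extent of low-energy states).** *Fix an integer $r\ge1$ and $E_{r-1}<E<E_r$. There are $c,C>0$, depending only on $E$, such that the following hold for $1\le K\le m$.*

1. *Let $\mathcal D$ be any dictionary with $|\mathcal D|\le2^{Kn}$. With high probability, every unit vector $\psi$ with $\langle\psi|H_{PS}|\psi\rangle\le-E$ satisfies*
$$
\operatorname{ext}_{\mathcal D}(\psi)\ge c\Big(\frac m{K\log m}\Big)^r.
$$
2. *There is a dictionary with $|\mathcal D|\le2^{Kn}$ for which, with high probability, some such $\psi$ has extent at most $C(m/K)^r$.*

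The proof is in Appendix E. We note three consequences.

- **The polynomial ansatz is optimal.** In any fixed orthonormal basis, a state of energy at most $-E$ has $\Omega((m/\log m)^r)$ nonzero amplitudes. A degree-$r$ polynomial in $H_{PS}$ applied to $|0\rangle$ reaches this energy with $O(m^r)$ amplitudes. For $E=2(1-\epsilon)$, the exponent is $r=\pi/\sqrt{2\epsilon}+O(1)$.

- **Stabilizer extent.** There are at most $2^{n^2}$ stabilizer states for large $n$, so the stabilizer extent is $\Omega((m/(n\log m))^r)$. If $m\ge n^{1+\delta}$ for a fixed $\delta>0$, it is superpolynomial for every pure state of energy $-2+o(1)$.

- **Beyond counting.** The whole instance has $O(mn)$ bits, so counting descriptions cannot give a larger bound than that. For large $r$ and $K\le m^{1-\delta}$, Theorem II.2 exceeds any prescribed polynomial.

For signed permutations, the thresholds appear in the circuit size itself.

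**Theorem II.3 (Optimal circuit size for signed permutations).** *Fix an integer $r\ge1$ and $E_{r-1}<E<E_r$. With high probability,*
$$
G(H_{SP},E)=\Theta\Big(\frac{m^rn}{\log(mn)}\Big),
$$
*with constants depending only on $E$.*

The proof is in Appendix F. States of energy $-2+o(1)$ thus need superpolynomial circuits, so the block encoding assumed in [1] cannot be replaced by a polynomial amount of classical advice. The two ensembles have the same first three moments and the same limiting spectrum [1], yet their circuit complexities separate as soon as $E>1$.

## III. Proof ideas

The fixed state $|0\rangle$ has energy at most $-E$ with probability at least $2^{-O(n\sqrt m)}$, because $O(\sqrt m)$ diagonal terms suffice. A direct union bound therefore cannot improve the dependence on $m$. These instances are atypical, however. In a typical instance, *every* set of $k$ terms has norm $O(\sqrt{k/m})+o(1)$. A state of energy $-E$ must then correlate with $\Omega(E^2m)$ terms, and each correlated term costs $\Omega(n)$ bits.

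For the matching circuit, we use the fact that phase estimation runs on a maximally mixed input. On this input, a constant number of product-formula steps is enough. Processing $\sqrt m$ terms at a time saves a further logarithm.

For the extent bound, consider the polynomials
$$
U_0=1,\qquad U_1=x,\qquad U_{l+1}=xU_l-U_{l-1}.
$$
They are orthonormal for the semicircle law $\mu_{sc}$. The matrix $U_l(H_{PS})$ behaves like the normalized sum of all products of $l$ distinct terms. A pair of dictionary states detects only $O(K)$ terms, which make up a fraction $O(K/m)^l$ of these products. This shows that $\langle\psi|U_l(H_{PS})|\psi\rangle$ is small for $l\ge2r$ when the extent is well below $(m/(K\log m))^r$.

The exact threshold also requires the case $l=2r-1$. We show that most terms detected by a pair can be assigned to exactly one of its two states. One state then owns at least $r$ of the $2r-1$ factors, and we can sum over the other state before taking absolute values. It follows that the spectral measure of $\psi$ is close to $\mu_{sc}$ times a polynomial of degree at most $2r-2$. By Gaussian quadrature, such a measure has mean at least $-E_{r-1}$.

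## IV. Two results in random matrix theory

From here until Appendix F, write $H=H_{PS}$. For $x\in\mathbb R^m$ and $S,T\subseteq[m]$, define
$$
H(x)=\frac1{\sqrt m}\sum_jx_j\sigma_j,\qquad H_S=H(1_S),\qquad\sigma_T=\prod_{j\in T}\sigma_j,
$$
where the product is taken in increasing order. The first result controls all partial sums simultaneously.

**Theorem IV.1 (Norms of partial sums).** *There is an absolute constant $C$ such that, with high probability, for all $k$ and all $x\in[-1,1]^m$ with at most $k$ nonzero entries,*
$$
\|H(x)\|\le C\min\Big\{\sqrt{\frac{k\log m}m},\ \sqrt{\frac km}+m^{-1/11}\Big\}.
$$
*In particular, $\|H\|\le C_0$ for an absolute constant $C_0\ge2$.*

The second result limits what a dictionary can detect. Fix an integer $L\ge1$. For $A\subseteq\mathcal D$, let $J(A)$ be the union of all $T\subseteq[m]$ such that $|T|\le L$ and
$$
|\langle u|\sigma_T|v\rangle|>N^{-1/4}\quad\text{for some }u,v\in A.\tag{1}
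$$

**Theorem IV.2 (Few terms are detected).** *Let $K\ge1$ and $|\mathcal D|\le2^{Kn}$. With high probability, $|J(A)|\le7LK|A|$ for every $A\subseteq\mathcal D$.*

The proofs are in Appendices B and C.

### A. Related work

The comparison theorems of [1, 8, 9] give the sharp constant $2$ for a single sum with enough terms. Their tail bounds cannot support a union bound over $2^{\Omega(m)}$ subsets when $m\gg n^2$, as the example in Section III shows. Theorem IV.1 gives up the sharp constant in exchange for uniformity. It is related to the commutation index [2] and to restricted isometry for Pauli measurements [10].

Its proof discards the summands that would spoil a potential function, in the spirit of the deletion method [11]. The creation and annihilation operators in Appendix A are those of Speicher [12] and Biane [13]. The absence of short product relations among the terms is also used in [5].

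## V. Comments on dequantization and open questions

**1. What do the bounds say about classical hardness?** They concern representations of states. They do not imply that expectation values are hard to compute, and many such values are easy [5]. Theorem II.2 does rule out reaching energy $-2+o(1)$ with polynomial extent over any fixed dictionary with $K\le m^{1-\delta}$.

**2. Growing precision.** All three theorems keep $E$ fixed. We have not optimized their constants as $E\to2$, and we do not determine the behavior in Theorems II.2 and II.3 exactly at $E=E_r$.

**3. Rank and entanglement.** For nonorthogonal dictionaries, large extent need not imply large rank, so we make no claim about stabilizer rank. It would also be interesting to know whether the Schmidt rank across a balanced cut jumps at the same thresholds.

---

In the appendices, $\tau=\operatorname{Tr}/N$ and $\|Y\|_2^2=\tau(Y^\dagger Y)$. The constants $c,C$ may change between occurrences, and $n$ is large in terms of all fixed parameters. For a uniform Pauli string $\sigma$ and unit vectors $u,v$, we use
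$$
\mathbb E\,\sigma Y\sigma=\tau(Y)I,\qquad\mathbb E|\langle u|\sigma|v\rangle|^2=\frac1N,\qquad\mathbb E|\tau(\sigma Y)|^2=\frac{\|Y\|_2^2}{N^2}.\tag{2}
$$

## Appendix A: Properties of the Pauli string ensemble

Define $\Gamma_{ij}=\pm1$ by $\sigma_i\sigma_j=\Gamma_{ij}\sigma_j\sigma_i$ for $i\ne j$, and set $\Gamma_{ii}=-1$. Call an instance *regular* if $\|\Gamma\|\le m^{4/5}$ and no $\sigma_T$ with $1\le|T|\le\log^2m$ is diagonal.

**Lemma A.1.** *The instance is regular with high probability.*

*Proof.* Each of the $N^{o(1)}$ relevant products is diagonal with probability $1/N$. For $i\ne k$, condition on values $\sigma_i\ne\pm\sigma_k$. Then $(\Gamma^2)_{ik}$ is a sum of $m-2$ independent fair signs and two further signs. By Hoeffding's inequality, with high probability all off-diagonal entries of $\Gamma^2$ have modulus at most $m^{3/5}/2$. Hence $\|\Gamma\|^2\le m+m^{8/5}/2\le m^{8/5}$. ∎

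Assume regularity for the rest of this appendix. A word $w$ of length at most $\log^2m$ in the $\sigma_j$ satisfies $\langle0|w|0\rangle=\tau(w)$. This value is zero unless every letter occurs an even number of times. Counting pairings gives, for fixed $t$,
$$
\|H_{B_1}\cdots H_{B_t}|0\rangle\|^2\le(2t-1)!!\,(h/m)^t\quad\text{if all }|B_i|\le h.\tag{3}
$$

### 1. Moments

Let $\mathcal F$ be the $L^2$ space of $\mathbb C^N$-valued functions of independent fair signs $\xi_1,\dots,\xi_m$, graded by polynomial degree. A hat on an operator means that each $\sigma_j$ is replaced by $\xi_j\sigma_j$. Write $\|\cdot\|_{\le D}$ for the operator norm on inputs of degree at most $D$.

With $\xi_T=\prod_{j\in T}\xi_j$, let $a_j$ send $\xi_Tv$ to $\xi_{T\setminus\{j\}}\sigma_jv$ if $j\in T$, and to zero otherwise. Then
$$
\xi_j\sigma_j=a_j+a_j^\dagger,\qquad a_ia_j^\dagger=\delta_{ij}+\Gamma_{ij}a_j^\dagger a_i,
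$$
and $\sum_ja_j^\dagger a_j$ is the degree operator.

Set $a(x)=m^{-1/2}\sum_jx_ja_j$. Let $x,y\in[-1,1]^m$ be supported in $S$, and let $\Gamma_S$ be the corresponding principal submatrix. For $f,g$ of degree at most $D$,
$$
\Big|\sum_{i,j}x_iy_j\Gamma_{ij}\langle a_jg,a_if\rangle\Big|\le\|\Gamma_S\|\,D\,\|f\|\|g\|.
$$
Therefore
$$
\big\|a(x)a(y)^\dagger-\langle x,y\rangle/m\big\|_{\le D}\le D\|\Gamma_S\|/m.\tag{4}
$$
In particular, $\|\hat H_S\|_{\le D}\le2\sqrt{(|S|+D\|\Gamma_S\|)/m}$.

For even $p\le\log^2m$, regularity gives $\tau(H_S^p)=\|\hat H_S^{p/2}f_0\|^2$, where $f_0$ is the constant function $|0\rangle$. Thus
$$
\tau\Big[\Big(\sum_{j\in S}\sigma_j\Big)^p\Big]\le\Big(2\sqrt{k+p\min\{k,m^{4/5}\}}\Big)^p\quad\text{whenever }|S|\le k.\tag{5}
$$

### 2. Products of distinct terms

Define the multilinear expression
$$
W(x_1,\dots,x_l)=m^{-l/2}\sum_{j_1,\dots,j_l\ \mathrm{distinct}}x_1(j_1)\cdots x_l(j_l)\,\sigma_{j_1}\cdots\sigma_{j_l}.
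$$
Write $W_l^S=W(1_S,\dots,1_S)$ and $W_l=W_l^{[m]}$. Both are Hermitian. Color the indices independently and uniformly with $l$ colors, and call the classes $C_1,\dots,C_l$. Then
$$
W(x_1,\dots,x_l)=l^l\,\mathbb E\big[H(x_11_{C_1})\cdots H(x_l1_{C_l})\big].\tag{6}
$$

**Lemma A.2.** *For fixed $l\ge1$ and $D$, and every $S\subseteq[m]$,*
$$
\|U_l(\hat H_S)-\hat W_l^S\|_{\le D}\le C_{l,D}\,\eta,\qquad\eta=m^{-1/5}+|S^c|/m.
$$
*Moreover, $\langle0|H^k|0\rangle=\tau(H^k)\to\int x^k\,d\mu_{sc}$ for each fixed $k$.*

*Proof.* All errors below are operator norms on bounded degree. Put $a=a(1_S)$ and $M_l=\sum_{t=0}^l(a^\dagger)^ta^{l-t}$. We have
$$
(a+a^\dagger)M_l=M_{l+1}+aa^\dagger M_{l-1},
$$
and $aa^\dagger=I+O(\eta)$ by (4). Induction gives $U_l(\hat H_S)=M_l+O(\eta)$.

Next put $y_t=l\,1_{S\cap C_t}$. By (6), $\hat W_l^S=\mathbb E\prod_t(a(y_t)+a(y_t)^\dagger)$. The $y_t$ have disjoint supports. So by (4), any term with an annihilation operator immediately to the left of a creation operator is $O(\eta)$. The remaining terms are
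$$
a(y_1)^\dagger\cdots a(y_t)^\dagger\,a(y_{t+1})\cdots a(y_l),\qquad0\le t\le l.
$$
Each $y_i-1_S$ has independent centered coordinates. For deterministic $f$ of bounded degree, this gives
$$
\mathbb E\|(a(y_i)-a)f\|^2=\frac{l-1}m\sum_{j\in S}\|a_jf\|^2=O(1/m)\|f\|^2.
$$
Consequently the telescoping sum
$$
a(y_{t+1})\cdots a(y_l)f-a^{l-t}f=\sum_{i>t}a(y_{t+1})\cdots a(y_{i-1})\,(a(y_i)-a)\,a^{l-i}f
$$
has root-mean-square norm $O(m^{-1/2})\|f\|$. The same bound holds for $a(y_t)\cdots a(y_1)g-a^tg$. Taking inner products yields $\hat W_l^S=M_l+O(\eta)$, which proves the first claim.

Finally, take $S=[m]$. For $l\ge1$, regularity gives $\tau U_l(H)=\langle f_0,U_l(\hat H)f_0\rangle$, while $\langle f_0,M_lf_0\rangle=0$. Hence $\tau U_l(H)\to0$, which is the second claim. ∎

## Appendix B: Norms of partial sums

*Proof of Theorem IV.1.* We work with unnormalized sums. For $\log m\le k\le m$, set
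$$
b_k=20\sqrt{k+\min\{k,m^{4/5}\}\log m}.
$$
Then $b_k\ge20\log m$ and $b_k^2\ge k$. Apply (5) and Markov's inequality with $p$ the least even integer exceeding $6\log m+2$. On a regular instance, every sum $X$ of at most $k$ terms satisfies
$$
\tau\,1[X>b_k]\le m^{-6}e^{-2}.\tag{7}
$$

**Step I: Discarding bad terms.** Given a Hermitian $X$ and $b,\beta>0$, let $P=1[X>b]$. Say that $\sigma$ *passes the test* $(b,\beta)$ at $X$ if
$$
\tau(Pe^{\beta X}\sigma P\sigma)\le m^4\,\tau(P)\,\tau(Pe^{\beta X}).
$$
By (2) and Markov's inequality, an independent uniform $\sigma$ fails with probability at most $m^{-4}$.

Fix $S$ with $|S|=k\ge\log m$. Start from $X=0$ and examine the terms of $S$ in order. Add a term to $X$ if it passes both tests $(b_k,1)$ and $(5b_k,b_k/4)$, and discard it otherwise. At least $k/2$ terms are discarded with probability at most $2^k(2m^{-4})^{k/2}$. There are at most $m^k$ sets of size $k$. Hence, with high probability, fewer than half the terms are discarded for every such $S$. Assume this event and regularity.

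**Step II: Improving a tail bound.** Let $(b,\beta)$ be either test. We claim that, over the partial sums $X$ of accepted terms,
$$
\max_X\tau\,1[X>b]\le m^{-6}e^{-2\beta}\quad\Longrightarrow\quad\max_X\tau\,1[X>5b]\le e^{-\beta b}.\tag{8}
$$
Let $\sigma$ be accepted at $X$, and put $P^\perp=I-P$. Since $P\sigma P^\perp+P^\perp\sigma P\preceq b^{-1}P+bP^\perp$, we have
$$
X+\sigma\preceq P(X+\sigma+b^{-1})P+(2b+1)P^\perp.
$$
The trace exponential is monotone. Applying the Golden–Thompson inequality on the range of $P$ gives
$$
\tau e^{\beta(X+\sigma)}\le e^{\beta(2b+1)}+e^{\beta/b}\,\tau\big(Pe^{\beta X}e^{\beta P\sigma P}\big).
$$
For $|y|\le1$ we have $e^{\beta y}\le1+e^\beta|y|$. By Cauchy–Schwarz, the test, and the hypothesis of (8),
$$
\tau\big(Pe^{\beta X}|P\sigma P|\big)\le m^2\sqrt{\tau(P)}\;\tau(Pe^{\beta X})\le\frac{e^{-\beta}}m\,\tau e^{\beta X}.
$$
It follows that
$$
\tau e^{\beta(X+\sigma)}\le e^{\beta(2b+1)}+e^{\beta/b}(1+1/m)\,\tau e^{\beta X}.
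$$
After at most $k$ iterations,
$$
\tau e^{\beta X}\le e(k+1)\,e^{\beta(2b+1+k/b)}\le e^{4\beta b}.
$$
Markov's inequality proves (8).

**Step III: Excluding outliers.** By (7) and (8) for the first test, every partial sum satisfies
$$
\tau\,1[X>5b_k]\le e^{-b_k}\le m^{-6}e^{-b_k/2}.
$$
This is the hypothesis of (8) for the second test. Therefore
$$
\tau\,1[X>25b_k]\le e^{-5b_k^2/4}<2^{-k}.
$$
A spectral projector $\Pi$ of $X$ is a combination of at most $2^k$ Pauli strings, each with coefficient of modulus at most $\tau(\Pi)$. Thus $\|\Pi\|\le2^k\tau(\Pi)$. The projector above must vanish, so $\lambda_{\max}(X)\le25b_k$.

**Step IV: Restoring the discarded terms.** Let $F(k)$ be the largest eigenvalue of any sum of at most $k$ terms. We have shown that
$$
F(k)\le25b_k+F(k/2)\quad\text{for }k\ge\log m.
$$
Also $F(k)\le k$ for all $k$. Summing over dyadic scales gives
$$
F(k)\le C\min\big\{\sqrt{k\log m},\ \sqrt k+m^{2/5}\log^{3/2}m\big\}.
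$$
By symmetry of the ensemble, the same bound holds with high probability for the negated sums. Finally, a vector in $[-1,1]^S$ is a convex combination of differences of indicators of subsets of $S$. Dividing by $\sqrt m$ completes the proof. ∎

Together with (6), Theorem IV.1 gives, for all $x_t\in[-1,1]^m$,
$$
\|W(x_1,\dots,x_l)\|\le C_l\prod_{t=1}^l\min\Big\{1,\sqrt{\frac{|\operatorname{supp}x_t|\log m}m}\Big\}.\tag{9}
$$

## Appendix C: Terms detected by a dictionary

*Proof of Theorem IV.2.* Fix $A$ of size $s$. We may assume $1\le s\le m$. Put $t=\lceil6Ks\rceil\le7Ks$.

If $|J(A)|>7LKs$, we can greedily choose sets $T_1,\dots,T_t$ of size at most $L$ that satisfy (1), each containing an index absent from its predecessors. For any fixed sequence with this last property, the strings $\sigma_{T_i}$ are independent and uniform up to phases. By (2) and Markov's inequality, each satisfies (1) with probability at most $s^2N^{-1/2}$. The failure probability for $A$ is therefore at most
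$$
\big((m+1)^Lm^2N^{-1/2}\big)^t\le N^{-t/3}\le N^{-2Ks}.
$$
There are at most $N^{Ks}$ choices of $A$, and $\sum_{s\ge1}N^{-Ks}\le2/N$. ∎

## Appendix D: Circuit size for the Pauli string ensemble

### 1. Lower bound in Theorem II.1

The following is the net argument of [1], extended to ancillas and arbitrary architectures.

**Fact D.1.** *Fix $r$ and let $G\le(mn)^r$. There is a dictionary of size at most $2^{Kn}$, where*
$$
K=1+C_rG\log(mn)/n,
$$
*with the following property. For each output $\rho$ of a circuit with at most $G$ gates, and each Hermitian $H'$ with $\|H'\|\le\sqrt{2m}$, some dictionary element $u$ satisfies $\langle u|H'|u\rangle\le\operatorname{Tr}[\rho H']+O(m^{-1/2})$.*

*Proof.* The circuit involves at most $n+2G$ qubits. Round each gate to a net of $U(4)$ with precision $1/(mG)$. There are at most $(mn)^{C_rG}$ rounded circuits, and rounding changes the energy by $O(m^{-1/2})$. Include an eigenbasis of each rounded output in the dictionary. Some eigenvector has energy at most that of the output. ∎

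Take $r=1$ and $G=\lfloor cE^2mn/\log(mn)\rfloor$, so that $K\le1+CcE^2m$. Apply Theorem IV.2 with $L=1$, and then Theorem IV.1. With high probability, every dictionary element satisfies
$$
|\langle u|H|u\rangle|\le\|H_{J(\{u\})}\|+\sqrt m\,N^{-1/4}\le C\sqrt c\,E+o(1).
$$
For a small absolute constant $c$, this is below $E/2$. Hence $G(H,E)>G$. ∎

### 2. Upper bound in Theorem II.1

We use Lupanov's bound for linear circuits.

**Fact D.2 ([14]; see also [15]).** *If $\min\{p,q\}\ge\log^2(pq)$, any linear map $\mathbb F_2^p\to\mathbb F_2^q$ can be computed with $O(pq/\log(pq))$ two-input XOR gates. It can therefore be computed into a fresh register with the same order of CNOT gates, with all work qubits returned to zero.*

Partition $[m]$ into $\lceil m/h\rceil$ blocks $B$ of size at most $h=\lfloor\sqrt m\rfloor$. Put $w_B=|B|/m$ and fix $0<t\le1$.

**Step I: The product formula.** Let $V=\prod_Be^{itH_B}$. As in average-case simulation [16], we measure its error in $\|\cdot\|_2$. We claim that, with high probability,
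$$
\|V-e^{itH}\|_2\le3t^2.\tag{10}
$$
The law of $H_B$ is invariant under negation and under conjugation by Pauli strings. Also $\mathbb E\tau H_B^2=w_B$ and $\mathbb E\tau H_B^4\le3w_B^2$. It follows that
$$
\mathbb Ee^{itH_B}=c_BI,\qquad\mathbb E[H_Be^{itH_B}]=is_BI,
$$
where $1-t^2w_B/2\le c_B\le1$ and $s_B\ge tw_B(1-t^2/2)$. By independence of the blocks,
$$
\mathbb E\,\tau[(I-itH)V]=\prod_Bc_B+t\sum_Bs_B\prod_{B'\ne B}c_{B'}\ge1+\frac{t^2}2-t^4.
$$
Expanding the square gives $\mathbb E\|V-I-itH\|_2^2\le2t^4$. Since $\mathbb E\|e^{itH}-I-itH\|_2^2\le3t^4/4$, we obtain
$$
\mathbb E\|V-e^{itH}\|_2^2\le6t^4.
$$

For concentration, note that $\|V-e^{itH}\|_2^2=2-2\operatorname{Re}\tau(e^{-itH}V)$. Let $\phi_B(s)$ be this trace with $H_B$ replaced by $sH_B$ in both factors. The value $\phi_B(0)$ does not depend on block $B$. By Duhamel's formula, $\phi_B'(0)=\tau(H_BY)$ for a matrix $Y$ independent of that block with $\|Y\|\le2$. The same formula and Cauchy–Schwarz give $|\phi_B''|\le4\tau H_B^2$. Using (2),
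$$
\mathbb E|\phi_B(1)-\phi_B(0)|^2\le C(w_BN^{-2}+w_B^2).
$$
The Efron–Stein inequality bounds the variance of the trace by $O(m^{-1/2})$. Chebyshev's inequality now proves (10).

**Step II: One block.** We use a linear combination of unitaries with oblivious amplitude amplification [17]. The matrix $I+itH_B$ is a positive combination of $I$ and the $i\sigma_j$, with total weight at most $2$. Add equal weights on $I$ and $-I$ to make the total exactly $2$.

Encode the choice of unitary in a one-hot register, which has one qubit per choice. Preparing its amplitudes and applying the scalar phases take $O(h)$ gates. The $2n$-bit label of the selected Pauli string is a linear function of this register. Compute the label by Fact D.2, apply $2n$ controlled gates, and uncompute it. After undoing the preparation, we have a unitary $A$ with $O(hn/\log(hn))$ gates such that
$$
Z:=\langle0|A|0\rangle=\tfrac12(I+iy),\qquad y:=tH_B,\qquad\|y\|\le1.
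$$
Let $R=I-2|0\rangle\langle0|$ act on the index register, and put $A'=-ARA^\dagger RA$. Then
$$
\langle0|A'|0\rangle=3Z-4ZZ^\dagger Z=(I+iy)(I-y^2/2).
$$
For any input $v$, possibly entangled with other registers,
$$
\big\|A'|0\rangle v-|0\rangle e^{iy}v\big\|^2=\big\langle v\big|\,2-(\cos y+y\sin y)(2-y^2)\,\big|v\big\rangle\le\langle v|y^4|v\rangle.
$$
If the system marginal of $v$ is maximally mixed, (3) bounds the error by $\sqrt3\,t^2w_B$. Exact block evolutions preserve this marginal.

Sum these errors over the blocks and use (10). We can thus implement $e^{itH}$ on half of a maximally entangled state with error at most $5t^2$, using $O(mn/\log(mn))$ gates. The same bounds hold for the controlled evolution.

**Step III: Phase estimation.** Let $\eta=(2-E)/5$. By Lemma A.2, a fraction of the eigenvalues bounded away from zero lies below $-2+\eta$. By Theorem IV.1, $\|H\|\le C_0$.

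Following [1], run phase estimation for $e^{iH/C_0}$ on halves of several maximally entangled states. Swap the register with the smallest estimate into the output. Choose the number of copies and the precision as constants depending only on $E$. With probability as close to one as desired, some copy has eigenvalue at most $-2+\eta$ and all estimates are accurate to $\eta$. The selected eigenvalue is then at most $-2+3\eta$, so we can make the output energy at most $-2+4\eta$.

This circuit uses $O_E(1)$ controlled evolutions and $O_E(n)$ other gates. In each branch of the controls, an evolution acts on half of a maximally entangled state. Replace each evolution by $M$ steps from Step II with $t=1/(C_0M)$. The total state error is $O_E(1/M)$. For a large constant $M$, the energy changes by at most $\eta$, so it is at most $-E$.

Finally, suppose $E\le1$. Apply the construction with target $-3/2$ to the normalized sum of the first $m'=\lceil E^2m/2\rceil$ terms. These contribute at most $-\frac32\sqrt{m'/m}<-1.05E$ to the energy of $H$. The other terms are independent of the circuit, and their contribution has mean zero and variance at most $1/N$. This gives $C_E=O(E^2)$. ∎

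## Appendix E: Extent of low-energy states

### 1. Two lemmas

**Lemma E.1 (Quadrature).** *Fix $r\ge1$ and $E>E_{r-1}$. There are $L_0$ and $\delta>0$ with the following property. If a probability measure $\mu$ on $[-C_0,C_0]$ satisfies $|\int U_l\,d\mu|\le\delta$ for $2r-1\le l\le L_0$, then $\int x\,d\mu>-E$.*

*Proof.* Otherwise, weak compactness yields a probability measure $\mu$ with mean at most $-E$ and $\int U_l\,d\mu=0$ for all $l\ge2r-1$. Put
$$
g=\sum_{l\le2r-2}\Big(\int U_l\,d\mu\Big)U_l.
$$
The compactly supported measures $\mu$ and $g\mu_{sc}$ have the same moments, so they are equal. In particular, $g\ge0$ on $[-2,2]$.

Gaussian quadrature for $\mu_{sc}$ with $r$ nodes has positive weights $w_i$ and is exact through degree $2r-1$ [18, §3.4]. Its nodes are the zeros $x_i=2\cos\frac{i\pi}{r+1}\ge-E_{r-1}$ of $U_r$. Hence
$$
\int x\,d\mu=\sum_iw_ix_ig(x_i)\ge-E_{r-1}\sum_iw_ig(x_i)=-E_{r-1},
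$$
a contradiction. ∎

The next lemma assigns the terms detected by a pair to its individual members. Its use of random reference states resembles correlation rounding [19].

**Lemma E.2 (Splitting).** *Suppose $|J(A)|\le K'|A|$ for all $A\subseteq\mathcal D$. Let $\nu$ be a probability distribution on $\mathcal D$ and let $s\ge1$ be an integer. There are sets $B_0$ and $(B_u)_{u\in\mathcal D}$ with $|B_0|\le4K's$ and $|B_u|\le2K'$ such that*
$$
R_{uv}:=J(\{u,v\})\setminus\big(B_0\cup(B_u\triangle B_v)\big)
$$
*satisfies $\mathbb E|R_{uv}|\le4K'/s$ for independent $u,v\sim\nu$.*

*Proof.* Draw $u_1,\dots,u_{s+2}$ independently from $\nu$. Call an index *private* to a pair of positions $\{i,i'\}$ if it belongs to $J(\{u_i,u_{i'}\})$ and to the set of no other pair. There are at most $K'(s+2)$ private indices in total. By exchangeability, each pair has at most $2K'/(s+1)$ on average.

We can therefore fix a set $A$ of at most $s$ states such that
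$$
\mathbb E_{u,v}\big|J(\{u,v\})\setminus\big(J(A\cup\{u\})\cup J(A\cup\{v\})\big)\big|\le2K'/s.\tag{11}
$$
Enlarging $A$ preserves (11). While some state would increase $|J(A)|$ by more than $2K'$, add it to $A$. After $t\ge1$ additions we have $2K't<K'(s+t)$, so the process stops with $|A|\le2s$.

Set $B_u=J(A\cup\{u\})\setminus J(A)$ and $p_j=\Pr_{u\sim\nu}(j\in B_u)$. Then $|B_u|\le2K'$ and $\sum_jp_j\le2K'$. The set
$$
B_0=J(A)\cup\{j:p_j>1/s\}
$$
has size at most $4K's$. An index of $R_{uv}$ is either counted in (11), or lies in $B_u\cap B_v$ and has $p_j\le1/s$. The expected number of the second kind is at most $\sum_{p_j\le1/s}p_j^2\le2K'/s$. ∎

### 2. Lower bound in Theorem II.2

Take $L_0,\delta$ from Lemma E.1. Set $p=5r$, $L=2pL_0$ and $K'=7LK$. Assume regularity and the conclusions of Theorems IV.1 and IV.2. Constants may now depend on $E$.

Let $\psi=\sum_uc_uu$ be a unit vector, and put
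$$
\Lambda=\sum_u|c_u|\ge1,\qquad\theta=\frac{K\log m}m,\qquad\zeta=\Lambda^2\theta^r.
$$
Suppose $\zeta\le1$. Then $1/m\le\theta\le\zeta^{1/r}$ and $\Lambda^2\le\theta^{-r}\le m^r$. We will prove that, uniformly in $\psi$,
$$
|\langle\psi|U_l(H)|\psi\rangle|\le C\zeta^{1/(10r)}+o(1)\qquad(2r-1\le l\le L_0).\tag{12}
$$
If $\zeta$ is below a small constant, Lemma E.1 applied to the spectral measure of $\psi$ then gives $\langle\psi|H|\psi\rangle>-E$. This proves the lower bound.

Call an error *negligible* if it is at most $\operatorname{poly}(m)N^{-1/4}$. Such errors remain negligible after multiplication by $\Lambda^2$.

**Step I: Replacing $U_l(H)$ by $W_l$.** Let $Y=U_l(H)-W_l$. Fix $u\in\mathcal D$ and put $B=J(\{u\})$. Let $\tilde Y$ be the operator on $\mathcal F$ obtained by replacing $\sigma_j$ with $\xi_j\sigma_j$ only for $j\notin B$.

Each word in $Y^{2p}$ equals $\pm\sigma_T$, where $T$ is its set of letters of odd multiplicity and $|T|\le L$. Averaging over the signs removes exactly the words with $T\not\subseteq B$. Each of these has expectation of modulus at most $N^{-1/4}$ in $u$. Regarding $u$ as a constant function, we get
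$$
\|Y^pu\|^2=\|\tilde Y^pu\|_{\mathcal F}^2+\text{negligible}.
$$
Theorem IV.1 and (9) hold for every choice of signs. Telescoping over the factors therefore gives
$$
\big\|\tilde Y-\big(U_l(\hat H_{B^c})-\hat W_l^{B^c}\big)\big\|\le C\sqrt\theta.
$$
By Lemma A.2, $\|\tilde Y\|_{\le pl}\le C\theta^{1/5}$. Each application of $\tilde Y$ raises the degree by at most $l$, so $\|Y^pu\|\le(C\theta^{1/5})^p$. Since $Y$ is Hermitian, Jensen's inequality gives
$$
|\langle\psi|Y|\psi\rangle|\le\|Y^p\psi\|^{1/p}\le C\Lambda^{1/p}\theta^{1/5}\le C\theta^{1/10}.\tag{13}
$$

**Step II: Degrees $l\ge2r$.** Let $u,v\in\mathcal D$ and $J=J(\{u,v\})$, so that $|J|\le2K'$. By the definition of $J$, for all $x_t\in[-1,1]^m$ and $l\le L$,
$$
\langle u|W(x_1,\dots,x_l)|v\rangle=\langle u|W(x_11_J,\dots,x_l1_J)|v\rangle+\text{negligible}.\tag{14}
$$
Apply (9) and sum over $u,v$. For $l\ge2r$, this yields
$$
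|\langle\psi|W_l|\psi\rangle|\le C\Lambda^2\theta^{l/2}+o(1)\le C\zeta+o(1).\tag{15}
$$

**Step III: Degree $l=2r-1$.** Apply Lemma E.2 with $\nu(u)=|c_u|/\Lambda$ and $s=\lceil\zeta/\theta\rceil$. Thus $\zeta\le s\theta\le\zeta+\theta$.

Let $W'$ be the part of $W_l$ consisting of words that avoid $B_0$. Let $W^u$ be the part of $W'$ consisting of words with at least $r$ letters in $B_u$. Multilinearity and (9) give
$$
\|W_l-W'\|\le C\sqrt{s\theta},\qquad\|W^u\|\le C\theta^{r/2}.
$$

Consider $\Delta_{uv}=W'-W^u-W^v$. If all $2r-1$ letters of a word lie in $B_u\triangle B_v$, exactly one of $B_u,B_v$ contains at least $r$ of them. Such a word cancels in $\Delta_{uv}$.

Partition $[m]\setminus B_0$ into four classes according to membership in $B_u$ and $B_v$. Then $\Delta_{uv}$ is a signed sum of at most $4^l$ terms $W(1_{S_1},\dots,1_{S_l})$, where the $S_t$ are classes and at least one is disjoint from $B_u\triangle B_v$. After the restriction (14), that argument is supported in $R_{uv}$. The other $2r-2$ arguments have supports of size at most $2K'$. By (9),
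$$
|\langle u|\Delta_{uv}|v\rangle|\le C\theta^{r-1}\sqrt{\frac{|R_{uv}|\log m}m}+\text{negligible}.
$$

Because $W^u$ does not depend on $v$, we have the identity
$$
\langle\psi|W'|\psi\rangle=\sum_u\bar c_u\langle u|W^u|\psi\rangle+\sum_vc_v\langle\psi|W^v|v\rangle+\sum_{u,v}\bar c_uc_v\langle u|\Delta_{uv}|v\rangle.
$$
The first two sums have modulus at most $C\Lambda\theta^{r/2}=C\sqrt\zeta$. By Lemma E.2 and Jensen's inequality, the third has modulus at most
$$
C\Lambda^2\theta^{r-1}\sqrt{\theta/s}+o(1)=\frac{C\zeta}{\sqrt{s\theta}}+o(1)\le C\sqrt\zeta+o(1).
$$
Therefore $|\langle\psi|W_{2r-1}|\psi\rangle|\le C\sqrt{\zeta+\theta}+o(1)$. Together with (13) and (15), this proves (12). ∎

### 3. Upper bound in Theorem II.2

In the basis $U_0,\dots,U_r$, the compression of multiplication by $x$ is the adjacency matrix of a path on $r+1$ vertices. Its least eigenvalue is $-E_r$. So there is a real polynomial $g$ of degree $r$ with
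$$
\int g^2\,d\mu_{sc}=1,\qquad\int xg^2\,d\mu_{sc}=-E_r.
$$
By Lemma A.2, the vector $g(H)|0\rangle$ has norm $1+o(1)$ and energy $-E_r+o(1)<-E$.

If $K<4r$, take $h=1$ and let $\mathcal D$ be the computational basis. Otherwise take $h=\lfloor K/(4r)\rfloor$. Let $\mathcal D$ consist of the normalized nonzero vectors $X_1\cdots X_t|0\rangle$, where $0\le t\le r$ and each $X_i$ is a sum of at most $h$ signed Pauli strings. Then
$$
|\mathcal D|\le(r+1)(2\cdot4^n+1)^{hr}\le2^{Kn}.
$$
Split $[m]$ into $\lceil m/h\rceil$ blocks of size at most $h$. In both cases, $H^t|0\rangle$ is a sum of $\lceil m/h\rceil^t$ multiples of dictionary elements. By (3), each has norm $O((h/m)^{t/2})$. The extent of the normalized vector $g(H)|0\rangle$ is thus $O((m/h)^r)=O((m/K)^r)$. ∎

## Appendix F: Circuit size for signed permutations

Let $d=2m$, and let $\pi_j$ be the permutation underlying $Q_j$. Form the $d$-regular multigraph on $\{0,1\}^n$ with one edge $\{x,\pi_j(x)\}$ for each pair $(j,x)$. Revealing images one at a time shows that, for a fixed vertex set $\Omega$,
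$$
\Pr(\Omega\text{ spans at least }t\text{ edges})\le(m|\Omega|^2/N)^t.\tag{16}
$$
Since $\sum_{1\le v\le N^{1/20}}N^v(mv^2/N)^{6v/5}=o(1)$, with high probability
$$
\text{every set of }v\le N^{1/20}\text{ vertices spans at most }6v/5\text{ edges}.\tag{17}
$$

### 1. Lower bound in Theorem II.3

**Fact F.1 (Haagerup and de la Harpe [20]).** *If $A^r=0$, then $|\langle v|A|v\rangle|\le\|A\|\cos\frac\pi{r+1}$ for every unit vector $v$.*

**Lemma F.2.** *Fix $r\ge1$ and $\delta>0$, and assume (17). Every subgraph with fewer than $(\delta d)^r$ vertices has unsigned adjacency norm at most $(E_{r-1}+2\sqrt\delta)\sqrt d+6$.*

*Proof.* By (17) and the fractional form of Hall's theorem, each edge can divide one unit of mass between its endpoints so that no vertex receives more than $6/5$. If an edge other than a loop gives more than $2/3$ to one endpoint, direct it toward that endpoint, which we call the child. Each vertex has at most one incoming edge.

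The undirected edges give at least $1/3$ to each endpoint. A vertex meets at most three of them, so their adjacency norm is at most $6$.

For any collection of directed edges, the matrix that sends a vertex to the sum of its children has orthogonal columns. Its norm is the square root of the maximum out-degree.

Let $V_0$ be the vertex set, and let $V_{i+1}$ consist of the vertices with at least $\delta d$ children in $V_i$. These sets are nested, and $|V_{i+1}|\le|V_i|/(\delta d)$. Hence $V_r=\emptyset$. Define the level of a vertex as the largest $i$ for which it lies in $V_i$.

A vertex has fewer than $\delta d$ children of the same or higher level. These edges have adjacency norm at most $2\sqrt{\delta d}$. The remaining directed edges strictly decrease the level, so their matrix $A$ satisfies $A^r=0$ and $\|A\|\le\sqrt d$. Fact F.1 gives $\|A+A^\dagger\|\le E_{r-1}\sqrt d$. ∎

Choose $\delta$ with $E_{r-1}+2\sqrt\delta<E$. Let $G=\lfloor cm^rn/\log(mn)\rfloor$, and take the dictionary from Fact D.1. For small enough $c$, we have $14K<(\delta d)^r$.

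For a dictionary element $u$, put $\Omega_u=\{x:|u_x|\ge N^{-1/8}\}$. This set has at most $N^{1/4}$ elements. By (16), it spans at least $\lceil6K\rceil$ edges with probability at most $N^{-2K}$. So with high probability every $\Omega_u$ spans at most $7K$ edges, and these meet at most $14K$ vertices. By Lemma F.2, their contribution to $\langle u|H_{SP}|u\rangle$ has modulus at most $E_{r-1}+2\sqrt\delta+o(1)$.

Now condition on the permutations. The other edges contribute independent centered variables, bounded by $y_{j,x}=2|u_x||u_{\pi_j(x)}|/\sqrt d$. Each such edge has an endpoint outside $\Omega_u$, so
$$
\sum y_{j,x}^2\le4N^{-1/4}.
$$
By Hoeffding's inequality, their sum exceeds $N^{-1/16}$ in modulus with probability at most $2\exp(-N^{1/8}/8)$. This supports a union bound over the $2^{\operatorname{poly}(n)}$ dictionary elements.

Every element therefore has energy at least $-E_{r-1}-2\sqrt\delta-o(1)$. Fact D.1 gives $G(H_{SP},E)>G$. ∎

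### 2. Upper bound in Theorem II.3

We use the radial test vector familiar from Alon–Boppana bounds [21]. Reveal all edges at vertices within distance $r$ of $0$. This takes $O(d^{r+1})$ steps, so with high probability the ball induces a tree. Keep $d-1$ children of each internal vertex.

A diagonal unitary removes all phases on this tree. On vectors that are constant at each depth, the compression of $H_{SP}$ is then $\sqrt{(d-1)/d}$ times the adjacency matrix of a path on $r+1$ vertices. We obtain a state of energy $-E_r\sqrt{(d-1)/d}<-E$, supported on $s=\Theta(m^r)$ basis strings.

It remains to prepare this sparse state. General bounds of the required order appear in [22], and the following construction suffices here.

1. Prepare the amplitudes on a one-hot register of $s$ qubits, using $O(s)$ gates.
2. Compute the corresponding $n$-bit string by Fact D.2, using $O(sn/\log(sn))$ gates.
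3. Compute a linear hash of the string with $\lceil2\log_2s\rceil$ bits that is injective on the support. A random linear hash has this property with positive probability. Computing it takes $O(n\log s)$ gates.
4. Erase each one-hot qubit by a flip controlled on its hash value, using $O(s\log s)$ gates in total. Then uncompute the hash.

Since $s$ and $n$ are polynomially related, the second step dominates. The total is $O(m^rn/\log(mn))$. ∎

## References

[1] C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brandão and J. A. Tropp, *Sparse random Hamiltonians are quantumly easy*, arXiv:2302.03394.

[2] E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King, *Strongly interacting fermions are non-trivial yet non-glassy*, arXiv:2408.15699.

[3] O. Al-Ghattas and D. Gamarnik, *Circuit complexity lower bounds for quantum spin glasses*, arXiv:2607.14384.

[4] O. Al-Ghattas, D. Gamarnik and B. T. Kiani, *Beyond light cones: State preparation complexity in quantum spin glasses*, arXiv:2610.02166.

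[5] M. Ding, R. King and T. Schuster, *Classical algorithms for sparse random Hamiltonians via free probability*, arXiv:2611.33128.

[6] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset and M. Howard, *Simulation of quantum circuits by low-rank stabilizer decompositions*, Quantum 3, 181 (2019).

[7] M. Ding, R. King, B. T. Kiani and E. R. Anschuetz, *Optimizing sparse SYK*, arXiv:2506.09037.

[8] J. A. Tropp, *Comparison theorems for the extreme eigenvalues of a random symmetric matrix*, arXiv:2603.04365.

[9] T. Brailovskaya and R. van Handel, *Universality and sharp matrix concentration inequalities*, Geom. Funct. Anal. 34 (2024).

[10] Y.-K. Liu, *Universal low-rank matrix recovery from Pauli measurements*, NIPS (2011).

[11] S. Janson and A. Ruciński, *The deletion method for upper tail estimates*, Combinatorica 24 (2004).

[12] R. Speicher, *A non-commutative central limit theorem*, Math. Z. 209 (1992).

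[13] P. Biane, *Free hypercontractivity*, Commun. Math. Phys. 184 (1997).

[14] O. B. Lupanov, *On rectifier and switching-and-rectifier schemes*, Dokl. Akad. Nauk SSSR 111 (1956).

[15] S. Jukna and I. Sergeev, *Complexity of linear Boolean operators*, Found. Trends Theor. Comput. Sci. 9 (2013).

[16] Q. Zhao, Y. Zhou, A. F. Shaw, T. Li and A. M. Childs, *Hamiltonian simulation with random inputs*, Phys. Rev. Lett. 129, 270502 (2022).

[17] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma, *Simulating Hamiltonian dynamics with a truncated Taylor series*, Phys. Rev. Lett. 114, 090502 (2015).

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society (1975).

[19] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA (2012).

[20] U. Haagerup and P. de la Harpe, *The numerical radius of a nilpotent operator on a Hilbert space*, Proc. Amer. Math. Soc. 115 (1992).

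[21] J. Friedman, *Some geometric aspects of graphs and their eigenfunctions*, Duke Math. J. 69 (1993).

[22] L. Li and J. Luo, *Nearly optimal circuit size for sparse quantum state preparation*, arXiv:2406.16142.
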